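\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem*{RRP}{The Robust Regulation Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Ops}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\gw}{\omega}
\newcommand{\eps}{\epsilon}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\yref}{y_{\mathit{ref}}}
\newcommand{\yh}{\hat{y}_{\mathit{ref}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}
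\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Minimal Internal Models in the Frequency Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A controller that only has to tolerate a restricted class of perturbations may need less than a full internal model. We determine exactly which internal models can occur, and hence their least order, when the class consists of finitely many connected analytic families, each containing a nominal plant that must be stabilized. The plants may be non-square and may have poles or zeros at the signal frequencies, and the signals may grow polynomially. Controllers are allowed complex coefficients. For one reference signal and at least as many inputs as outputs, we compute the least order in closed form for generic finite classes and for generic stable families that are polynomial in one parameter. If the parameter enters affinely and there are $p$ outputs, one spare input generically lowers the number of copies from $p$ to $\lceil p/2\rceil$.
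\end{abstract}

\maketitle

\section{Introduction}

Output regulation asks for a feedback controller under which the output of a plant converges to a prescribed signal. By the internal model principle~\cite{Dav76,FraWon75}, a controller that does this for all small perturbations of a plant with $p$ outputs contains $p$ copies of the dynamics of the signal. Fewer copies may suffice if the perturbed plants are known to lie in a smaller class $\Ops$~\cite{PauPoh13}. Typical classes consist of finitely many operating modes, or of the plants obtained by varying some uncertain parameters. In this paper we ask how large the internal model has to be for such a class.

Our starting point is the work of Laakkonen and Paunonen~\cite{LaaPau}. For the reference signal $\sum_{k=1}^q a_ke^{i\gw_kt}$ and plants that are analytic at the points $i\gw_k$, they consider the least dimension $\sigma_k$ of a subspace $\cL$ such that
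\begin{equation}\label{eq:sigma}
a_k\in\Pt(i\gw_k)\cL\qquad\text{for all }\Pt\in\Ops.
\end{equation}
By \cite[Theorem 3.2]{LaaPau}, $\sigma_k$ is a lower bound for the size of the internal model of a controller that stabilizes and regulates all of $\Ops$, provided that its pole at $i\gw_k$ is simple or all the plants are invertible there. The bound is attained if the nominal plant is stabilizable, square and invertible at every $i\gw_k$. This leaves the least order open for other plants. The attaining controller is also only guaranteed to stabilize the nominal plant, so the two halves of the theorem concern different sets of controllers. Polynomially growing signals are proposed in~\cite{LaaPau} for further research.

The first part of this paper treats these three questions together. We identify the internal model at $i\gw_k$ with a shift-invariant space $\cK_k(C)$ of principal parts, whose dimension is the McMillan degree of the controller $C$ at that point. Let $\Ops$ be an \emph{analytic class}, that is, a union of connected analytic families through nominal plants $P_1,\ldots,P_N$, all of which must be stabilized. Theorem~\ref{thm:main} states that given spaces $\cK_1,\ldots,\cK_q$ are the internal models of a robust controller if and only if the nominal plants have a common stabilizing controller and each $\cK_k$ satisfies two conditions of linear algebra at $i\gw_k$. This gives a solvability criterion and the exact minimal orders $\mu_k$. The plants need only be meromorphic at $i\gw_k$, and the references and disturbances may grow polynomially. For an arbitrary class the conditions remain sufficient, and they are necessary for controllers that stabilize the whole class. As in~\cite{LaaPau}, controllers may have complex coefficients.

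We then compute $\mu_k$ for plants with $r\ge p$ inputs. Suppose that there is no disturbance and one reference signal, whose Laplace transform has a pole of order $n$ at $i\gw_k$. If $\Ops$ consists of $N$ nominal plants that are analytic at $i\gw_k$ and have generic values there, then
\begin{equation}\label{eq:finite}
\mu_k=n\left\lceil\frac{r+N-\sqrt{(r+N)^2-4Np}}{2}\right\rceil .
\end{equation}
If $\Ops$ is a family of stable plants that is a polynomial of degree $m\ge1$ in one real parameter, with generic coefficients at $i\gw_k$, then
\begin{equation}\label{eq:param}
\mu_k=n\min\left\{p,\ 1+\left\lfloor\frac{m(p-1)}{r-p+1}\right\rfloor\right\}.
\end{equation}
For square plants these formulas give $\min\{N,p\}$ and $p$ copies, respectively. For $r>p$ they show how many copies the spare inputs save.

In the second part we construct controllers with prescribed internal models. For one stable nominal plant the controller needs no states besides those of the internal model. For several nominal plants we join local solutions at the points $i\gw_k$ to a common stabilizing controller by means of a rational cutoff function. We finish with examples. In one of them $\sigma_k=2$ and $\mu_k=p$, so the bound from~\eqref{eq:sigma} can be too small by an arbitrarily large factor.

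Reduced order internal models have been designed by state space methods in~\cite{Pau15,Pau16,Pau17}, and~\cite{Laa22} gives a general frequency domain theory of full internal models. Regulation of several plants by one controller is studied, for example, in~\cite{Gun08,LocSch09}. Our two conditions extend the sufficient conditions of \cite[Theorem 4.1]{LaaPau}, which concern sinusoids and one stable nominal plant. For a single plant they correspond to the regulator equations~\cite{Fra77} and to a detectability condition; see also~\cite{NatWei19}, where minimal order controllers are found for a stable single-input single-output plant. Describing poles and zeros by modules is classical~\cite{WSCP89}. What we add is the exact description of the attainable internal models for a class of plants, including their simultaneous assignment for several plants, and the formulas~\eqref{eq:finite} and~\eqref{eq:param}.

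\section{The Robust Regulation Problem}

This section fixes the notation and the problem. Let $\gw_1,\ldots,\gw_q$ be distinct real numbers and let $\C_+$ be the open right half-plane. All \emph{transfer functions} are matrices whose entries are meromorphic in $\C_+$ and extend meromorphically to a disc around each $i\gw_k$. A transfer function is \emph{stable} if it is bounded and analytic in $\C_+$. It is then analytic at each $i\gw_k$. Plants have size $p\times r$ and controllers have size $r\times p$.

When $k$ is fixed we write $z=s-i\gw_k$. The ring of germs of analytic functions at $i\gw_k$ is $\cA_k$, and $\pi_kf$ is the principal part at $i\gw_k$ of a meromorphic germ $f$. A \emph{local factorization} of a transfer function $P$ at $i\gw_k$ is a representation $P=D^{-1}M$ with $D$ and $M$ over $\cA_k$ and $[M\ \ D](i\gw_k)$ of full row rank. One exists by the Smith--McMillan form over $\cA_k$. If $P$ is analytic at $i\gw_k$, we take $D=I$.

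\subsection{Classes of Perturbations}

A class of perturbations is a set $\Ops$ of plants with distinguished \emph{nominal plants} $P_1,\ldots,P_N\in\Ops$. We call it \emph{analytic} if
\[
\Ops=\{P_{j,\theta}\mid 1\le j\le N,\ \theta\in\Theta_j\},\qquad P_{j,0}=P_j,
\]
where each $\Theta_j$ is a connected open neighborhood of $0$ in a real Euclidean space, and the following hold for every $j$.
\begin{itemize}
\item[(A1)] Every controller that stabilizes $P_j$ also stabilizes $P_{j,\theta}$ for all sufficiently small $\theta$.
\item[(A2)] For every $k$, and near every point of $\Theta_j$, the plants $P_{j,\theta}$ have local factorizations at $i\gw_k$ whose Taylor coefficients are real analytic in $\theta$.
\end{itemize}
The finite class $\{P_1,\ldots,P_N\}$ is analytic, since the families may be constant. A connected family of stable plants is analytic if it is continuous in the $H_\infty$ norm and its Taylor coefficients at the points $i\gw_k$ are real analytic in $\theta$. The five tank process of~\cite{LaaPau} is of this kind.

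\subsection{Robust Regulation for a Class of Perturbations}

A controller $C$ \emph{stabilizes} a plant $P$ if
\[
H(P,C)=\begin{bmatrix}I&-P\\-C&I\end{bmatrix}^{-1}
=\begin{bmatrix}(I-PC)^{-1}&(I-PC)^{-1}P\\ C(I-PC)^{-1}&I+C(I-PC)^{-1}P\end{bmatrix}
\]
exists and is stable. For stable $P$ this is equivalent to the stability of $C(I-PC)^{-1}$.

Let $\cW$ be a finite set of pairs $w=(\yref,d)$ of a reference signal and an input disturbance, whose components are linear combinations of the functions $t^le^{i\gw_kt}$. The loop equations $\hat e=P(\hat u+\hat d)-\yh$ and $\hat u=C\hat e$ give the error
\begin{equation}\label{eq:error}
\hat e=(I-PC)^{-1}(P\hat d-\yh).
\end{equation}
A stabilizing controller \emph{regulates} $P$ if $\hat e$ is stable for every $w\in\cW$.

\begin{RRP}
Find a controller $C$ such that
\begin{itemize}
\item[\textup{(a)}] $C$ stabilizes $P_1,\ldots,P_N$;
\item[\textup{(b)}] $C$ regulates every $\Pt\in\Ops$ that it stabilizes.
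\end{itemize}
\end{RRP}

The problem in~\cite{LaaPau} has $N=1$. For $\Ops=\{P_1,\ldots,P_N\}$ we require the controller to stabilize and regulate the entire class.

\section{Characterization of the Internal Models of Robust Controllers}

In this section we describe the internal models of the solutions of the problem. Let $\cE_k=z^{-1}\C^r[z^{-1}]$ be the space of $\C^r$-valued principal parts at $i\gw_k$. A \emph{model} at $i\gw_k$ is a finite-dimensional subspace of $\cE_k$ that is invariant under the \emph{shift} $\xi\mapsto\pi_k(z\xi)$. In the time domain it is a space of signals $e^{i\gw_kt}v(t)$, with $v$ a polynomial, that is closed under differentiation. The \emph{internal model} of $C$ at $i\gw_k$ is the model
\[
\cK_k(C)=\{\pi_k(Cf)\mid f\in\cA_k^p\}.
\]
If $\pi_kC=\sum_{l\ge1}C_{-l}z^{-l}$, then $\dim\cK_k(C)$ is the rank of the block Hankel matrix $[C_{1-l-l'}]_{l,l'\ge1}$. This is the McMillan degree of $C$ at $i\gw_k$.

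For a plant $\Pt$ and a signal $w$ we define
\[
\cU_k(\Pt,w)=\{\pi_ku\mid \Pt(u+\hat d)-\yh\in\cA_k^p\},\qquad \cZ_k(\Pt)=\cU_k(\Pt,0),
\]
where $u$ ranges over the meromorphic germs at $i\gw_k$. Thus $\cU_k(\Pt,w)$ consists of the steady state inputs that produce zero error, and $\cZ_k(\Pt)$ of those blocked by the plant. A local factorization $\Pt=D^{-1}M$ gives
\begin{equation}\label{eq:U}
\cU_k(\Pt,w)=\{\xi\in\cE_k\mid \pi_k(M\xi)=\pi_k(D\yh-M\hat d)\}.
\end{equation}
The inclusion ``$\subset$'' follows on multiplying by $D$. Conversely, if $h=M(\xi+\hat d)-D\yh$ is analytic, then $h=Mf+Dg$ with analytic $f$ and $g$, and $u=\xi-f$ satisfies $\Pt(u+\hat d)-\yh=g$.

We first extend the regulation test of \cite[Theorem 3.1]{LaaPau} to this setting.

\begin{theorem}\label{thm:test}
Assume that $C$ stabilizes $\Pt$. Then the following hold.
\begin{enumerate}[(i)]
\item $\cK_k(C)\cap\cZ_k(\Pt)=\{0\}$ for all $k$.
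\item $C$ regulates $\Pt$ if and only if $\cK_k(C)\cap\cU_k(\Pt,w)\neq\emptyset$ for all $k$ and all $w\in\cW$.
\end{enumerate}
\end{theorem}

\begin{proof}
The error~\eqref{eq:error} for $\Pt$ is analytic in $\C_+$ and bounded there outside any neighborhood of the points $i\gw_k$. Hence it is stable exactly when it is analytic at these points. If $\hat e\in\cA_k^p$, the loop equations show that $\pi_k(C\hat e)\in\cK_k(C)\cap\cU_k(\Pt,w)$.

Conversely, let $\xi$ lie in this intersection. Then $\xi=\pi_ku$, where $u=Cf+g$ and $f$, $g$ and $h=\Pt(u+\hat d)-\yh$ are analytic. We have
\[
\begin{bmatrix}I&-\Pt\\-C&I\end{bmatrix}
\begin{bmatrix}\hat e-f\\C\hat e-u\end{bmatrix}
=\begin{bmatrix}h-f\\-g\end{bmatrix}.
\]
Since $H(\Pt,C)$ is analytic at $i\gw_k$, it follows that $\hat e\in\cA_k^p$ and $\xi=\pi_k(C\hat e)$. This proves (ii). The same calculation with $w=0$, for which $\hat e=0$, proves~(i).
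\end{proof}

We call a model $\cK$ at $i\gw_k$ \emph{admissible} if it has the following two properties.
\begin{itemize}
\item[(M1)] $\cK\cap\cZ_k(P_j)=\{0\}$ for $j=1,\ldots,N$.
\item[(M2)] If $\Pt\in\Ops$ and $\cK\cap\cZ_k(\Pt)=\{0\}$, then $\cK\cap\cU_k(\Pt,w)\ne\emptyset$ for all $w\in\cW$.
\end{itemize}
Let $\mu_k$ be the least dimension of an admissible model at $i\gw_k$, with $\mu_k=\infty$ if there is none. For analytic classes it is enough to check (M2) near the nominal plants.

\begin{lemma}\label{lem:continuation}
Let $\Ops$ be analytic. If a model $\cK$ meets $\cU_k(P_{j,\theta},w)$ for all $j$, all $w\in\cW$ and all sufficiently small $\theta$, then it satisfies \textup{(M2)}.
\end{lemma}

\begin{proof}
Fix $j$, $w$ and a basis $\xi_1,\ldots,\xi_\ell$ of $\cK$. Let $\Lambda$ be the set of $\theta\in\Theta_j$ for which $\cK$ meets $\cU_k(P_{j,\theta},w)$ or contains a nonzero element of $\cZ_k(P_{j,\theta})$. By~\eqref{eq:U}, $\theta\in\Lambda$ if and only if
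\[
\pi_k(M_\theta\xi_1),\ \ldots,\ \pi_k(M_\theta\xi_\ell),\ \pi_k(D_\theta\yh-M_\theta\hat d)
\]
are linearly dependent. These vectors lie in a fixed finite-dimensional space. Taking minors and using (A2), we see that $\Lambda$ is locally the common zero set of real analytic functions. By the identity theorem the interior of $\Lambda$ is closed in $\Theta_j$. It contains $0$, so $\Lambda=\Theta_j$.
\end{proof}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\Ops$ be a class of perturbations with nominal plants $P_1,\ldots,P_N$.
\begin{enumerate}[(i)]
\item Let $C$ solve the robust regulation problem. If $\Ops$ is analytic, or if $C$ stabilizes every plant in $\Ops$, then each $\cK_k(C)$ is admissible.
\item Assume that the nominal plants have a common stabilizing controller, and let $\cK_k$ be an admissible model at $i\gw_k$ for each $k$. Then the problem has a solution with $\cK_k(C)=\cK_k$ for all $k$. If $N=1$ and $P_1$ is stable, this solution can be taken rational and strictly proper, of McMillan degree $\sum_k\dim\cK_k$.
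\item Let $\Ops$ be analytic. The problem is solvable if and only if the nominal plants have a common stabilizing controller and $\mu_k<\infty$ for all $k$. In that case $\mu_k$ is the least McMillan degree at $i\gw_k$ of a solution, and one solution attains all these minima. If also $N=1$ and $P_1$ is stable, the least McMillan degree of a rational solution is $\mu_1+\cdots+\mu_q$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i), property (M1) is Theorem~\ref{thm:test}(i). If $C$ stabilizes all of $\Ops$, then (M2) follows from Theorem~\ref{thm:test}(ii). If $\Ops$ is analytic, then $C$ stabilizes $P_{j,\theta}$ for small $\theta$ by (A1), and hence regulates these plants. Now (M2) follows from Theorem~\ref{thm:test}(ii) and Lemma~\ref{lem:continuation}.

For (ii), Theorem~\ref{thm:unstable} below uses only (M1) to construct a controller that stabilizes $P_1,\ldots,P_N$ and has the internal models $\cK_k$. For one stable plant, Theorem~\ref{thm:one} gives such a controller of the stated degree. Suppose that the controller stabilizes $\Pt\in\Ops$. Then $\cK_k\cap\cZ_k(\Pt)=\{0\}$ for all $k$ by Theorem~\ref{thm:test}(i), so it regulates $\Pt$ by (M2) and Theorem~\ref{thm:test}(ii).

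Part (iii) follows from (i) and (ii), since the McMillan degree of a rational matrix is the sum of its degrees at all its poles.
\end{proof}

For invertible plants the minimal model is unique and explicit.

\begin{corollary}\label{cor:square}
Assume that $r=p$ and that every plant in $\Ops$ is analytic and invertible at $i\gw_k$. A model at $i\gw_k$ is admissible if and only if it contains
\[
\Span\bigl\{\pi_k\bigl(z^l(\Pt^{-1}\yh-\hat d)\bigr)\bigm| l\ge0,\ \Pt\in\Ops,\ w\in\cW\bigr\},
\]
and $\mu_k$ is the dimension of this space.
\end{corollary}

\begin{proof}
Here $\cZ_k(\Pt)=\{0\}$ and $\cU_k(\Pt,w)=\{\pi_k(\Pt^{-1}\yh-\hat d)\}$. The displayed space is the smallest shift-invariant space containing these elements. It is finite-dimensional because their pole orders are bounded.
\end{proof}

\begin{remark}
These results contain \cite[Theorem 3.2]{LaaPau}. In the setting of~\eqref{eq:sigma}, let $C$ stabilize and regulate $\Pt$, and let $\xi\in\cK_k(C)\cap\cU_k(\Pt,w)$. Then $\pi_k(z\xi)\in\cK_k(C)\cap\cZ_k(\Pt)=\{0\}$. Thus $\xi=x/z$, where $\Pt(i\gw_k)x=a_k$ and $x$ is in the range of $[C_{-1}\ C_{-2}\ \cdots]$. This gives both lower bounds of that theorem, with no restriction on the pole order or on invertibility. If $N=1$ and $P_1(i\gw_k)$ is invertible, then $z^{-1}\cL$ is admissible for every $\cL$ satisfying~\eqref{eq:sigma}, which gives the attainability statement.
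\end{remark}

\section{Minimal Orders for Plants With Spare Inputs}

When $r>p$ the steady state inputs are not unique, and a small model results from choosing them jointly for all plants. In this section we find the best choice for generic data.

Fix $k$ and assume that $r\ge p$, that all plants are analytic at $i\gw_k$, and that $\cW$ consists of one pair $w=(\yref,0)$. We write
\[
\yh=z^{-n}\alpha(z),\qquad n\ge1,\quad \alpha\in\cA_k^p,\quad a:=\alpha(0)\ne0 .
\]
A tuple of matrices is \emph{generic} if it lies outside a certain proper algebraic subset. This subset depends only on $a$ and on the number and size of the matrices.

\begin{theorem}\label{thm:generic}
Under these assumptions the following hold.
\begin{enumerate}[(i)]
\item If $\Ops=\{P_1,\ldots,P_N\}$ and $(P_1(i\gw_k),\ldots,P_N(i\gw_k))$ is generic, then $\mu_k$ is given by~\eqref{eq:finite}.
\item Let $P^{(0)},\ldots,P^{(m)}$ be stable, $m\ge1$. Let $\Ops$ consist of the plants $P_\theta=\sum_{l=0}^m\theta^lP^{(l)}$ for $\theta$ in an open interval containing $0$, with the single nominal plant $P^{(0)}$. If $(P^{(0)}(i\gw_k),\ldots,P^{(m)}(i\gw_k))$ is generic, then $\mu_k$ is given by~\eqref{eq:param}.
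\end{enumerate}
\end{theorem}

Both classes are analytic, so Theorem~\ref{thm:main}(iii) applies to them. The proof begins with a lemma relating models to subspaces of $\C^r$.

\begin{lemma}\label{lem:leading}
Let $\Ops$ be one of the classes in Theorem~\ref{thm:generic}.
\begin{enumerate}[(i)]
\item If $\cK$ is admissible, there is a subspace $\cL\subset\C^r$ with $n\dim\cL\le\dim\cK$ such that every $P_j(i\gw_k)$ is injective on $\cL$ and $a\in P_{j,\theta}(i\gw_k)\cL$ for all $j$ and all small $\theta$.
\item Let $V\in\cA_k^{r\times\kappa}$ be such that every $P_jV$ is injective at $z=0$. If $P_{j,\theta}Vx=\alpha$ has a solution $x\in\cA_k^\kappa$ for all $j$ and all small $\theta$, then $\mu_k\le n\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\cL$ consist of the coefficients of $z^{-n}$ in those elements of $\cK$ whose pole order is at most $n$. Choose such elements whose coefficients form a basis of $\cL$. These elements and their first $n-1$ shifts are linearly independent, so $n\dim\cL\le\dim\cK$. Also $z^{-1}\cL\subset\cK$, and the injectivity follows from (M1).

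For small $\theta$ the map $\xi\mapsto\pi_k(P_{j,\theta}\xi)$ remains injective on $\cK$. By (M2) some $\xi\in\cK$ is mapped to $\pi_k\yh$. Then $\pi_k(z^n\xi)$ is mapped to zero, so $\xi$ has pole order at most $n$. Comparing the coefficients of $z^{-n}$ gives $a\in P_{j,\theta}(i\gw_k)\cL$.

(ii) The model $\{\pi_k(z^{-n}Vx)\mid x\in\cA_k^\kappa\}$ has dimension $n\kappa$. It satisfies (M1), because $P_jVx=O(z^n)$ implies $x=O(z^n)$. It satisfies (M2) by Lemma~\ref{lem:continuation}.
\end{proof}

For a finite class we need a subspace that meets $N$ generic affine subspaces. The threshold for its dimension is the one suggested by Pieri's formula in Schubert calculus~\cite{Ful97}. We argue directly, since we also need injectivity and transversality.

\begin{proof}[Proof of Theorem~\ref{thm:generic}(i)]
The quadratic $\tau(r+N-\tau)-Np$ is negative at $\tau=0$ and nonnegative at $\tau=p$. Hence the ceiling in~\eqref{eq:finite} is the least positive integer $\kappa$ with
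\begin{equation}\label{eq:count}
\kappa(r-\kappa)\ge N(p-\kappa),
\end{equation}
and $\kappa\le p$. Write $A_j=P_j(i\gw_k)$ and $A=(A_1,\ldots,A_N)$.

Consider all choices of a $\tau$-dimensional subspace $\cL\subset\C^r$, nonzero vectors $u_j\in\cL$, and matrices $A_j$ with $A_ju_j=a$. They form a variety of dimension
\[
\tau(r-\tau)+N\tau+Np(r-1),
\]
which is less than $Npr$ if $\tau<\kappa$. Thus for generic $A$ no subspace of dimension less than $\kappa$ satisfies $a\in A_j\cL$ for all $j$. Lemma~\ref{lem:leading}(i) gives $\mu_k\ge n\kappa$.

For the converse define
\[
\Phi_A(V,x_1,\ldots,x_N)=(A_jVx_j)_{j=1}^N,\qquad V\in\C^{r\times\kappa},\quad x_j\in\C^\kappa.
\]
Call $A$ good if $\Phi_A$ takes the value $(a,\ldots,a)$ at a point where its derivative is surjective and all $A_jV$ are injective. If $A$ is good, the analytic implicit function theorem gives analytic $V(z)$ and $x_j(z)$ through this point with $P_jVx_j=\alpha$. Then $\mu_k\le n\kappa$ by Lemma~\ref{lem:leading}(ii).

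The set of good tuples is constructible by Chevalley's theorem, and it is open in the Euclidean topology by the implicit function theorem. If it is nonempty, it therefore contains the complement of a proper algebraic subset. It remains to find one good tuple. Take
\[
V=\begin{bmatrix}I_\kappa\\0\end{bmatrix},\qquad x_j=(1,j,\ldots,j^{\kappa-1})^T,\qquad
A_j=G_j\begin{bmatrix}I_\kappa&0\\0&B_j\end{bmatrix},
\]
where $G_j$ is invertible and maps $(x_j,0)$ to $a$, and $B_j$ has size $(p-\kappa)\times(r-\kappa)$. Then $A_jV$ is injective and $A_jVx_j=a$. Varying the vectors $x_j$ and the lower block of $V$, we see that the derivative of $\Phi_A$ is surjective if
\begin{equation}\label{eq:Wmap}
\C^{(r-\kappa)\times\kappa}\ni W\mapsto(B_jWx_j)_{j=1}^N
\end{equation}
is surjective. This is trivial if $\kappa=p$. Otherwise let $B_j$ select the rows numbered $(j-1)(p-\kappa)+1,\ldots,j(p-\kappa)$ modulo $r-\kappa$. These rows are distinct because $p\le r$. By~\eqref{eq:count}, each row of $W$ is selected for at most $\kappa$ indices $j$. The corresponding Vandermonde vectors $x_j$ are linearly independent, so their products with that row can be prescribed freely. Hence~\eqref{eq:Wmap} is surjective.
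\end{proof}

We turn to (ii), and now let $\kappa$ denote the minimum in~\eqref{eq:param}. Its second argument is the least integer $\tau$ with
\begin{equation}\label{eq:count2}
r\tau>(p-1)(m+\tau).
\end{equation}
We regard $A(\theta)=P_\theta(i\gw_k)$ as a point of the space $\cP$ of $p\times r$ polynomial matrices of degree at most $m$. Fix $J\in\C^{(p-1)\times p}$ with kernel $\C a$.

The degrees of the polynomial null vectors of a generic polynomial matrix are well understood~\cite{VanDop18}. We need instead the dimension of the span of their coefficients. The count below is related to those in~\cite{DmyDop17}.

\begin{lemma}\label{lem:span}
For generic $A\in\cP$, the coefficients of every nonzero $v\in\C^r[\theta]$ with $JAv=0$ span a space of dimension at least $\kappa$.
\end{lemma}

\begin{proof}
We use the following case of Forney's theory of minimal bases~\cite{For75}. Let $v'\in\C^\tau[\theta]$ have degree $\delta$ and coprime entries. The space of rational rows annihilating $v'$ has a polynomial basis whose degrees $\delta_1,\ldots,\delta_{\tau-1}$ sum to $\delta$. Its polynomial elements of degree at most $m$ are exactly the combinations of the basis rows with polynomial coefficients of degrees at most $m-\delta_l$.

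Suppose that the claim fails for $A$. Choose $v$ so that the span $\cL$ of its coefficients has the least possible dimension $\tau<\kappa$. Since $\cL$ is also spanned by the values of $v$ on any infinite set, we may divide the entries of $v$ by their common factor. Write $v=Vv'$, where the columns of $V$ form a basis of $\cL$, and let $\delta=\deg v\ge\tau-1$.

The kernel of $JAV$ over $\C(\theta)$ is one-dimensional. Otherwise it would contain a nonzero vector with vanishing last entry, contrary to the choice of $\tau$. The rows of $JAV$ therefore span the annihilator of $v'$. They have degree at most $m$, so $\delta_l\le m$ for all $l$ and $\delta\le m(\tau-1)$. It follows that on the polynomial rows $b$ of degree at most $m$ the map $b\mapsto bv$ has rank
\[
\tau(m+1)-\sum_{l=1}^{\tau-1}(m+1-\delta_l)=m+\delta+1 .
\]

For any $v$ with this rank, the equation $JAv=0$ imposes $(p-1)(m+\delta+1)$ independent linear conditions on $A$. The coefficient matrix of $v$ has size $r\times(\delta+1)$ and rank $\tau$. Up to a scalar factor it thus lies in a variety of dimension $\tau(r+\delta+1-\tau)-1$. The matrices $A$ arising with given $\tau$ and $\delta$ therefore lie in an algebraic set of codimension at least
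\[
1+\bigl[(p-1)(m+\tau)-r\tau\bigr]+(p-1-\tau)(\delta+1-\tau).
\]
This is positive, because $\tau<\kappa$ means that $\tau\le p-1$ and that~\eqref{eq:count2} fails. Only finitely many pairs $(\tau,\delta)$ occur, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}(ii)]
Let $\cK$ be admissible and take $\cL$ from Lemma~\ref{lem:leading}(i). For every small $\theta$ the restriction of $JA(\theta)$ to $\cL$ is not injective. Hence $JA$ has a nonzero polynomial null vector with coefficients in $\cL$. For generic $A$, Lemma~\ref{lem:span} gives $\dim\cL\ge\kappa$, and so $\mu_k\ge n\kappa$.

If $\kappa=p$, the converse follows from Lemma~\ref{lem:leading}(ii) with a constant $V$ for which $A(0)V$ is invertible. Let $\kappa<p$, so that $\kappa$ satisfies~\eqref{eq:count2}. Put $x(\theta)=(1,\theta,\ldots,\theta^{\kappa-1})^T$ and consider the linear map
\[
\Sigma_A:\C^{r\times\kappa}\ni V\mapsto JA(\theta)Vx(\theta).
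\]
Its values lie in the space of $\C^{p-1}$-valued polynomials of degree less than $m+\kappa$, which has dimension $(p-1)(m+\kappa)$.

Let $\cI$ be the set of pairs $(A,V)$ with $V$ injective and $\Sigma_AV=0$. For fixed injective $V$ this equation imposes $(p-1)(m+\kappa)$ independent linear conditions on $A$, as is seen by using the columns of $V$ as the first basis vectors of $\C^r$. Thus $\cI$ is a vector bundle over the injective matrices. It is irreducible and has dimension $\dim\cP+c$, where
\[
c=r\kappa-(p-1)(m+\kappa)>0.
\]
Since $c>0$, the kernel of $\Sigma_A$ is always nontrivial. For generic $A$ all its nonzero elements are injective by Lemma~\ref{lem:span}. Hence the projection $\cI\to\cP$ is dominant, with generic fiber $\ker\Sigma_A\setminus\{0\}$. The generic fiber has dimension $c$, which means that $\Sigma_A$ is surjective for generic $A$.

The matrix $A(0)V$ is injective at some point of $\cI$. Indeed, in coordinates where $a$ is the first unit vector, take $V=[I_\kappa\ \ 0]^T$ and
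\[
A(\theta)u=(u_1,\ u_2-\theta u_1,\ \ldots,\ u_\kappa-\theta u_{\kappa-1},\ 0,\ldots,0)^T .
\]
By irreducibility, such points form a dense Zariski open subset of $\cI$. Consequently, for generic $A$, the map $\Sigma_A$ is surjective and has a null vector $V_0$ with $A(0)V_0$ injective.

Finally choose an analytic $J(z)$ with $J(0)=J$ and $J(z)\alpha(z)=0$. The linear maps $V\mapsto J(z)P_\theta(i\gw_k+z)Vx(\theta)$ depend analytically on $z$ and are surjective at $z=0$. So $V_0$ extends to an analytic family $V(z)$ of null vectors. Then
\[
P_\theta(i\gw_k+z)V(z)x(\theta)=\beta(\theta,z)\alpha(z),
\]
where $\beta$ is a scalar polynomial in $\theta$ with coefficients in $\cA_k$. We have $\beta(0,0)\ne0$ because $A(0)V_0$ is injective. For small $\theta$ we may therefore use $x(\theta)/\beta(\theta,z)$ in Lemma~\ref{lem:leading}(ii), and obtain $\mu_k\le n\kappa$.
\end{proof}

\section{Controller Design}

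This section supplies the constructions used in Theorem~\ref{thm:main}(ii). Throughout, $\cK_1,\ldots,\cK_q$ are models satisfying (M1). We look for a controller that stabilizes the nominal plants and has exactly these internal models. Stable plants are treated first, and the general case is reduced to them in Section~\ref{sec:unstable}.

\subsection{Controller Design for One Stable Plant}

Low gain controllers for stable plants are familiar in robust regulation~\cite{HamPoh00,LaaPau,NatWei19}. To handle an arbitrary model we obtain the gain from the parametric Lyapunov equation of Zhou, Duan and Lin~\cite{ZDL08}. If all the models are trivial, we simply take $C=0$.

\begin{theorem}\label{thm:one}
Let $N=1$ and let $P=P_1$ be stable. Choose the parameters as follows.
\begin{enumerate}
\item Let the columns of $\Xi(s)$ be a basis of the space $\cK_1\oplus\cdots\oplus\cK_q$ of rational functions, and write $\Xi(s)=F(sI-S)^{-1}$.
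\item Write $\Psi:=\sum_k\pi_k(P\Xi)$ in the form $\Psi(s)=G(sI-S)^{-1}$.
\item For $\eps>0$ set $B=-W^{-1}G^*$, where
\[
W=\int_0^\infty e^{-\eps t}e^{-S^*t}G^*Ge^{-St}\,dt .
\]
\end{enumerate}
For all sufficiently small $\eps$ the controller $C(s)=F(sI-S)^{-1}B$ stabilizes $P$ and satisfies $\cK_k(C)=\cK_k$ for all $k$.
\end{theorem}

\begin{proof}
Shift invariance gives $s\Xi(s)=F+\Xi(s)S$ with constant $F$ and $S$. Here $S$ represents the operator that acts on $\cK_k$ as $i\gw_k$ plus the shift, so $i\gw_k$ is an eigenvalue of multiplicity $\dim\cK_k$ and there are no others. The function $R=P\Xi-\Psi$ is stable. The proper rational function $\Psi(s)(sI-S)=PF-R(s)(sI-S)$ has no poles, and is thus a constant $G$.

If $\Psi x=0$ for a constant vector $x$, the component of $\Xi x$ in $\cK_k$ belongs to $\cZ_k(P)$ for every $k$. Then $x=0$ by (M1). Hence $(G,S)$ is observable and $W>0$. For $x\neq0$ the function $Ge^{-St}x$ is a nonzero exponential polynomial with imaginary exponents, so it is not square integrable on $(0,\infty)$. Thus $x^*Wx$ increases to infinity as $\eps\downarrow0$. By monotonicity and compactness this happens uniformly on the unit sphere, and so $B\to0$.

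The matrix $W$ satisfies $S^*W+WS+\eps W=G^*G$. Therefore
\[
S+BG=-W^{-1}S^*W-\eps I,
\]
and all eigenvalues of $S+BG$ have real part $-\eps$. The same equation and $G=\Psi(s)(sI-S)$ give
\[
(I-\Psi B)(I-\Psi B)^*=I+(2\re s+\eps)\Psi W^{-1}\Psi^*\ge I,\qquad s\in\C_+ .
\]
So $T=(I-\Psi B)^{-1}$ is stable and $\|T\|_\infty\le1$. From $I-PC=(I-RBT)T^{-1}$ we obtain
\[
C(I-PC)^{-1}=F(sI-S-BG)^{-1}B\,(I-RBT)^{-1},
\]
which is stable once $\|R\|_\infty\|B\|<1$.

The pair $(S,B)$ is stabilizable and $S$ has imaginary spectrum, so $(S,B)$ is controllable. The pair $(F,S)$ is observable because the columns of $\Xi$ are linearly independent. Hence $\dim\cK_k(C)=\dim\cK_k$. Since $C=\Xi B$, we also have $\cK_k(C)\subset\cK_k$, and the two spaces are equal.
\end{proof}

\subsection{Controller Design for Several Stable Plants}

The gain in Theorem~\ref{thm:one} depends on the plant. For several plants we use a different controller, which in general has further poles away from the points $i\gw_k$.

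\begin{theorem}\label{thm:several}
If $P_1,\ldots,P_N$ are stable, there is a strictly proper rational controller $C$ that stabilizes all of them and satisfies $\cK_k(C)=\cK_k$ for all $k$.
\end{theorem}

The proof rests on two lemmas. The first solves the problem at one frequency. The second provides a cutoff function with values close to $[0,1]$. It is a rational version, with higher order interpolation, of the Urysohn type lemmas for uniform algebras; see, e.g.,~\cite{CGK13}.

\begin{lemma}\label{lem:local}
Let the nominal plants be stable. For each $k$ there are polynomial matrices $X_k$ and $Y_k$ with $\det Y_k\not\equiv0$ such that $\cK_k(X_kY_k^{-1})=\cK_k$ and
\[
(1-t)I+t\,(Y_k-P_jX_k)(i\gw_k)
\]
is invertible for all $t\in[0,1]$ and all $j$.
\end{lemma}

\begin{proof}
Choose a Jordan basis for the shift on $\cK_k$. Its chains are generated by elements $z^{-n_l}h_l(z)$, $l=1,\ldots,b$, where $n_l$ is the length of the chain and $h_l$ is a polynomial. The eigenvectors $z^{-1}h_l(0)$ are linearly independent. By (M1), so are the vectors $P_j(i\gw_k)h_l(0)$, $l=1,\ldots,b$, for each $j$. In particular $b\le p$.

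Choose an invertible $E\in\C^{p\times p}$ whose last $p-b$ columns complete each of these $N$ families to a basis. This excludes only a proper algebraic set of matrices. For a scalar $\zeta\ne0$ put
\[
X_k=\zeta[h_1,\ldots,h_b,0,\ldots,0],\qquad Y_k=\zeta E\diag(z^{n_1},\ldots,z^{n_b},1,\ldots,1).
\]
Then $X_kY_k^{-1}=[z^{-n_1}h_1,\ldots,z^{-n_b}h_b,0,\ldots,0]E^{-1}$ has the internal model $\cK_k$, and the matrices $(Y_k-P_jX_k)(i\gw_k)$ are invertible. They have finitely many eigenvalues in all, so the argument of $\zeta$ can be chosen to keep these off $(-\infty,0]$. This gives the claim.
\end{proof}

\begin{lemma}\label{lem:cutoff}
For every integer $\nu\ge1$ and all $\eta,\gamma>0$ there is a stable strictly proper rational function $\phi$ such that
\begin{enumerate}[(i)]
\item $1-\phi$ vanishes to order at least $\nu$ at every $i\gw_k$;
\item $\dist(\phi(s),[0,1])\le\eta$ for $s\in\C_+$;
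\item $|\phi(s)|\le\eta$ if $s\in\C_+$ and $|s-i\gw_k|\ge\gamma$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f(x)=1-(1+x)^{-\nu}$. For $\re x>0$ we have $|f(x)|\le\nu|x|$ and $|1-f(x)|\le1/|x|$. Define
\[
\phi(s)=\frac1\ell\sum_{l=1}^\ell f(x_l(s)),\qquad x_l(s)=2^{-l}\eps\sum_{k=1}^q\frac1{s-i\gw_k}.
\]
This function is strictly proper and satisfies (i). Let $s\in\C_+$, so that $\re x_l>0$, and let $\ell'$ be the number of indices with $|x_l|>1$. Summing two geometric series gives
\[
\Bigl|\phi(s)-\frac{\ell'}{\ell}\Bigr|\le\frac1\ell\Bigl(\sum_{|x_l|\le1}\nu|x_l|+\sum_{|x_l|>1}\frac1{|x_l|}\Bigr)\le\frac{2\nu+2}{\ell}.
\]
Thus $\phi$ is stable, and (ii) holds for large $\ell$ and every $\eps>0$. In the region of (iii) we have $|\phi|\le\nu\eps q/\gamma$, so (iii) holds for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:several}]
Take $X_k$ and $Y_k$ from Lemma~\ref{lem:local}. Let $n_0$ bound the pole order of $Y_k^{-1}$ at $i\gw_k$ for all $k$, and put $\nu=2n_0+1$. Hermite interpolation by polynomials in $1/(s+1)$ gives stable rational matrices $X_*$ and $Y_*$ with $X_*-X_k=O(z^\nu)$ and $Y_*-Y_k=O(z^\nu)$ at every $i\gw_k$. The functions $R_j=Y_*-P_jX_*$ are stable.

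By Lemma~\ref{lem:local} and compactness there are $\eta,\gamma>0$ such that $(1-t)I+tR_j(s)$ has a uniformly bounded inverse for all $j$, all complex $t$ with $\dist(t,[0,1])\le\eta$, and all $s$ within distance $\gamma$ of some $i\gw_k$. Decrease $\eta$ so that $\eta\|R_j-I\|_\infty\le1/2$ for all $j$. With $\phi$ from Lemma~\ref{lem:cutoff}, define
\[
X=\phi X_*,\qquad Y=(1-\phi)I+\phi Y_*,\qquad C=XY^{-1}.
\]
Since $X(\infty)=0$ and $Y(\infty)=I$, the controller is well defined and strictly proper. The function
\[
Y-P_jX=(1-\phi)I+\phi R_j
\]
has a bounded inverse on $\C_+$. Within distance $\gamma$ of the points $i\gw_k$ this follows from Lemma~\ref{lem:cutoff}(ii), and elsewhere from Lemma~\ref{lem:cutoff}(iii). Hence $C(I-P_jC)^{-1}=X(Y-P_jX)^{-1}$ is stable for every $j$.

At $i\gw_k$ we have $X=X_k+O(z^\nu)$ and $Y=Y_k+O(z^\nu)$, so $Y^{-1}=Y_k^{-1}+O(z^{\nu-2n_0})$. Therefore $C-X_kY_k^{-1}$ is analytic at $i\gw_k$, and $\cK_k(C)=\cK_k$.
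\end{proof}

\begin{remark}\label{rem:real}
If $P$ and $\Xi$ are real, Theorem~\ref{thm:one} gives a real controller. In Theorem~\ref{thm:several} complex coefficients may be unavoidable. Let $P=1/(s+1)$, and let a controller $C$ with a pole at $0$ stabilize both $P$ and $-P$. Then $(1+PC)/(1-PC)$ is stable and has a stable inverse. It equals $-1$ at $0$ and tends to $1$ as $s\to+\infty$, so it cannot be real on the positive real axis.
\end{remark}

\subsection{Controller Design for Unstable Plants}\label{sec:unstable}

We follow the two stage scheme of \cite[Section 5.3]{Vid85} and \cite[Theorem 4.5]{LaaPau}, and show that both stages can always be carried out.

\begin{theorem}\label{thm:unstable}
Assume that $P_1,\ldots,P_N$ have a common stabilizing controller. Then the following steps are possible.
\begin{enumerate}
\item Choose a common stabilizing controller $C_s$ that is analytic at every $i\gw_k$.
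\item Apply Theorem~\ref{thm:several} to the models $\cK_k$ and the stable plants $P_j^s=(I-P_jC_s)^{-1}P_j$, obtaining a controller $C_r$.
\end{enumerate}
The controller $C=C_s+C_r$ stabilizes $P_1,\ldots,P_N$ and satisfies $\cK_k(C)=\cK_k$ for all $k$.
\end{theorem}

\begin{proof}
Let $C_0$ be a common stabilizing controller, with local factorizations $C_0=D_k^{-1}M_k$. As $[M_k\ \ D_k](i\gw_k)$ has full row rank, $\det(D_k-M_kL)(i\gw_k)$ is a nonzero polynomial in $L\in\C^{p\times r}$. So there are arbitrarily small $L$ for which
\[
C_s=(I-C_0L)^{-1}C_0=(D_k-M_kL)^{-1}M_k
\]
is analytic at every $i\gw_k$. For small $L$, a Neumann series shows that $H'_j=H(P_j+L,C_0)$ is stable for all $j$. Direct multiplication gives
\[
H(P_j,C_s)=\begin{bmatrix}I&-L\\0&I\end{bmatrix}H'_j\begin{bmatrix}I&0\\0&I-C_0L\end{bmatrix},
\qquad
H'_j\begin{bmatrix}0\\C_0\end{bmatrix}=(H'_j-I)\begin{bmatrix}I\\0\end{bmatrix}.
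\]
Together these identities show that $H_j=H(P_j,C_s)$ is stable. This completes the first step.

If $h=P_j^su$ is analytic at $i\gw_k$, then $h=P_j(u+C_sh)$ and $\pi_k(u+C_sh)=\pi_ku$. Thus $\cZ_k(P_j^s)\subset\cZ_k(P_j)$. The models therefore satisfy (M1) for the plants $P_j^s$, and the second step is possible.

The function $Q_j=C_r(I-P_j^sC_r)^{-1}$ is stable, and $P_j^s$ is the upper right block of $H_j$. The matrix inversion lemma yields
\[
H(P_j,C_s+C_r)=H_j+H_j\begin{bmatrix}0&0\\Q_j&0\end{bmatrix}H_j,
\]
which is stable. Finally, $\cK_k(C)=\cK_k(C_r)=\cK_k$ because $C_s$ is analytic at $i\gw_k$.
\end{proof}

\section{Examples}

In the first two examples $q=N=1$, $\gw_1=0$, there is no disturbance, and $\theta\in(-1,1)$ has the nominal value $0$. Both classes are analytic.

We first compare $\mu_1$ with the bound $\sigma_1$ from~\eqref{eq:sigma}. Let $p\ge3$ and consider the plants with inputs $u_0,\ldots,u_p$ given by
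\[
(P_\theta u)_l=\frac{u_l-\theta u_{l-1}}{s+1},\qquad l=1,\ldots,p .
\]
The reference is the constant $a=(1,0,\ldots,0)^T$, and every $P_\theta(0)$ is surjective. The equation $P_\theta(0)u=a$ is solved by $u=(-1/\theta,0,\ldots,0)^T$ for $\theta\ne0$ and by $u=(0,1,0,\ldots,0)^T$ for $\theta=0$. A line containing a solution for $\theta=0$ contains none for $\theta\neq0$. Hence $\sigma_1=2$.

Now let $\cL$ be obtained from an admissible model as in Lemma~\ref{lem:leading}(i). Since $P_0(0)$ is injective on $\cL$, the solution $u(\theta)\in\cL$ is continuous near $\theta=0$. It satisfies $u_1(0)=1$ and
\[
(u_1(\theta),\ldots,u_p(\theta))=u_1(\theta)\,(1,\theta,\ldots,\theta^{p-1}).
\]
These vectors span $\C^p$, so $\mu_1\ge p$. The controller $\hat u_0=0$, $\hat u_l=-\hat e_l/s$ for $l\ge1$ has order $p$ and stabilizes and regulates every $P_\theta$. Thus $\mu_1=p$, and a full internal model is needed although $\sigma_1=2$.

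The second example shows that for a growing signal the minimal model need not consist of a whole number of copies. Let
\[
P_\theta(s)=\begin{bmatrix}1&0\\ \theta s/(s+1)&1\end{bmatrix},\qquad \yref(t)=\begin{bmatrix}t\\0\end{bmatrix}.
\]
Then $\pi_1(P_\theta^{-1}\yh)=(s^{-2},-\theta s^{-1})^T$. By Corollary~\ref{cor:square} the minimal model is spanned by $(s^{-2},0)^T$, $(s^{-1},0)^T$ and $(0,s^{-1})^T$. Its order is three, whereas one copy of the ramp generator has order two. The minimum is attained by $C(s)=-\diag\bigl((2s+1)/s^2,\,1/s\bigr)$, for which
\[
(I-P_\theta C)^{-1}=\begin{bmatrix}\dfrac{s^2}{(s+1)^2}&0\\[2ex]-\dfrac{\theta s^2(2s+1)}{(s+1)^4}&\dfrac{s}{s+1}\end{bmatrix}.
\]
This formula shows that $C$ stabilizes and regulates every plant in the class.

Finally, the following table lists the generic number $\mu_k/n$ of copies given by Theorem~\ref{thm:generic} for $p=10$ outputs.
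\begin{center}
\begin{tabular}{l|ccc}
 & $r=10$ & $r=11$ & $r=20$\\\hline
ten nominal plants & 10 & 8 & 4\\
one affine parameter & 10 & 5 & 1
\end{tabular}
\end{center}

\section{Conclusions}

For analytic classes of perturbations we have characterized the internal models of robustly regulating controllers, found their least orders, and constructed controllers that attain them. No invertibility of the plants is required, and the signals may grow polynomially. For one reference signal and $r\ge p$, we computed the least order for generic finite classes and for generic stable families that are polynomial in one parameter. For classes that are not analytic, our lower bound applies only to controllers that stabilize every plant. Further open questions are the exact orders for real controllers in view of Remark~\ref{rem:real}, and generic formulas for several signals or several parameters.

\end{document}
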